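# Near-Optimal Stabilizing MPC for Discounted MDPs Whose Optimal Policy Is Unstable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discounted Markov Decision Processes (MDPs) in which only stabilizing policies are allowed. Zanon, Gros and Palladino showed that undiscounted Model Predictive Control (MPC) solves this problem when the unconstrained optimal policy is already stabilizing. We drop that hypothesis. For stabilizable systems with continuous states, stochastic or deterministic, we determine the constrained optimal cost exactly, and we prove that deterministic stationary MPC policies with a global Lyapunov function approach it. For bounded or coercive costs it equals the unconstrained optimal cost, so a best stabilizing policy exists only if some unconstrained optimal policy is stabilizing. Under compact constraints, a polynomial weight in the MPC stage cost suffices.

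## 1 Introduction

A policy which is optimal for a discounted MDP need not stabilize the system, because the discount hides the long-run behavior. Zanon, Gros and Palladino [1] therefore proposed to minimize the discounted cost over stabilizing policies only. Building on [2], they represent these policies by an undiscounted MPC scheme which satisfies the usual stability conditions.

Their main result [1, Theorem 6] has two hypotheses. The expected optimal value must converge along the unconstrained optimal trajectories, and some stabilizing MPC parameter must reproduce the unconstrained problem. The proof then recovers the unconstrained optimal policy. It does not cover the case in which that policy is unstable, for which [1] anticipates that MPC returns the best stabilizing policy.

The representation of the unconstrained optimum was later extended in [3]. Conditions under which optimal policies are stable are given in, e.g., [4–7], and an MPC scheme which performs no worse than a given policy is constructed in [8]. Less is known when the stability constraint is active. For the Linear Quadratic Regulator (LQR), stabilizing linear gains with cost bounds are designed in [9]. For finite MDPs with a reachability constraint, [10] shows that an optimal policy may not exist, that randomized stationary policies are nearly optimal, and that the problem over deterministic stationary policies is NP-complete. Bertsekas [11, 12] relates optimization over stable, possibly time-varying, policies to value iteration started from above. We are not aware of a result giving the optimal cost for the class used in [1], namely deterministic stationary stabilizing feedbacks on a continuous state space.

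In this paper we determine that cost, with no hypothesis on the unconstrained optimal policy. Let $J$ be the discounted cost from an initial distribution $\mu$. We prove (Theorems 1 and 2) that
$$
\inf_{\text{stabilizing MPC}}J=\inf_{\text{stabilizing policies}}J=\int\hat V\,d\mu ,
$$
where $\hat V$ is the largest solution of a Bellman equation in a natural growth class. Memory, randomization and much weaker stability requirements do not lower this value. We also prove that an explicit family of MPC schemes with continuous costs is rich enough to approach it (Theorem 3).

A controller with a clock can act optimally for a long time and stabilize afterwards. The difficulty is to obtain the same effect from a deterministic function of the state, with a Lyapunov inequality at every state. We do so by storing a countdown in a fine partition of the state space. Passing information through small changes of the action is an old idea [13], and the construction is related to the purification theorem of Feinberg and Piunovskiy [14]. That theorem preserves finitely many expected costs from one atomless initial distribution. It provides no Lyapunov function and excludes deterministic dynamics.

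Section 2 fixes the setting. Section 3 computes the constrained optimal cost and discusses the LQR. Section 4 treats MPC, Section 5 gives two further examples, and Section 6 concludes.

## 2 Preliminaries

The state space $\mathbb S\subseteq\mathbb R^{n_s}$ and the set of admissible state-action pairs $\mathbb K\subseteq\mathbb S\times\mathbb R^{n_a}$ are Borel, and $\mathbb A(s)$ denotes the section of $\mathbb K$ at $s$. The dynamics are a Borel transition kernel $P(\cdot|s,a)$ on $\mathbb S$, and $PV(s,a):=\int V\,dP(\cdot|s,a)$. The stage cost $L:\mathbb K\to[0,\infty)$ is Borel and $0<\gamma<1$. Costs bounded below are covered by adding a constant.

A *policy* is a Borel map with $\pi(s)\in\mathbb A(s)$. A *rule* is a Borel kernel $q(da|s)$ on $\mathbb A(s)$, that is, a randomized policy. A *strategy* may use both randomization and the past. We write $P_q$ and $L_q$ for the closed-loop kernel and stage cost. For a strategy $\phi$ and an initial distribution $\mu$, let
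$$
V_\phi(s):=\mathbb E^\phi_s\sum_{k\ge0}\gamma^kL(s_k,a_k),\qquad J(\phi):=\int V_\phi\,d\mu,\qquad V_\star:=\inf_\phi V_\phi .
$$
The problem of [1] is to minimize $J$ over a class $\Pi_{\rm s}$ of stabilizing policies.

### 2.1 Stability Notions

We only assume that one stabilizing policy is available. Its performance may be poor.

**Assumption 1.** There are a policy $\kappa$, Borel functions $W,\sigma,\bar V:\mathbb S\to[0,\infty)$, a Borel set $\mathcal C$ and a constant $c_0\ge1$ such that:

- (a) $PW<\infty$ on $\mathbb K$, and $P_\kappa W\le W-\sigma+c_0\mathbf 1_{\mathcal C}$;
- (b) $\sigma$ is bounded away from zero on each set $\{1/R\le W\le R\}$;
- (c) either $\mathcal C=\emptyset$, or $W\ge1$ everywhere and $W$ is bounded on $\mathcal C$;
- (d) $L_\kappa+\gamma P_\kappa\bar V<\bar V\le c_0(1+\sigma)$.

The case $\mathcal C=\emptyset$ describes convergence to the target $\mathcal Z:=\{W=0\}$. The other case is the drift condition used for persistent noise [15]. Condition (d) holds with $\bar V=V_\kappa+1$ whenever $V_\kappa$ is bounded by a multiple of $1+\sigma$. Note that $\sigma\le W+c_0\mathbf 1_{\mathcal C}$. We put $w:=1+W$ and assume throughout that $\bar w:=\int w\,d\mu<\infty$.

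The *Lyapunov class* $\Pi_{\rm L}$ consists of the policies $\pi$ for which there are a Borel function $H$ and a constant $c$ with
$$
0\le H\le cW,\qquad P_\pi H\le H-\sigma+c\mathbf 1_{\mathcal C}\qquad\text{on all of }\mathbb S. \tag{1}
$$
For example, if $\mathcal C=\emptyset$ and $W,\sigma$ are positive definite quadratics, (1) is global exponential mean-square stability.

Let $\mathbb K_\infty$ be the set of pairs in $\mathbb K$ which do not leave the target, i.e., $P(\mathcal Z|s,a)=1$ if $s\in\mathcal Z$. The *weak class* $\Pi_0$ consists of the strategies which use only pairs in $\mathbb K_\infty$ and satisfy
$$
\liminf_{N\to\infty}\gamma^N\mathbb E_s\bar V(s_N)=0\qquad\text{for all }s .
$$

We have $\Pi_{\rm L}\subseteq\Pi_0$. Indeed, summing (1) gives
$$
\mathbb E_s^\pi\sigma(s_N)\le H(s)+c(N+1). \tag{2}
$$
Moreover, if $\mathcal Z\ne\emptyset$, then $\mathcal C=\emptyset$ and $\sigma\le H\le cW$. Thus $H$ vanishes exactly on $\mathcal Z$, and $P_\pi H\le H$ makes $\mathcal Z$ invariant.

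The stability concept is left open in the problem statement of [1]. Our results hold for **every** class with
$$
\Pi_{\rm L}\subseteq\Pi_{\rm s}\subseteq\Pi_0 . \tag{3}
$$

### 2.2 The Bellman Equation

Define
$$
\Gamma V(s):=\inf_{a:\,(s,a)\in\mathbb K_\infty}\big[L(s,a)+\gamma PV(s,a)\big],\qquad V_N:=\Gamma^N\bar V .
$$
By Assumption 1(d), $V_N$ decreases to a limit $\hat V\ge0$. Since $P\bar V<\infty$, dominated convergence and an exchange of infima give $\hat V=\Gamma\hat V$. We write $\hat J:=\int\hat V\,d\mu$.

We use two standard facts.

**(F1)** [16, Chapter 8] The function $V_N$ is lower semianalytic, and $\int V_N\,d\mu$ is the infimum of
$$
J_N:=\mathbb E\Big[\sum_{k<N}\gamma^kL(s_k,a_k)+\gamma^N\bar V(s_N)\Big],\qquad s_0\sim\mu,
$$
over sequences of rules $q_0,\dots,q_{N-1}$ carried by $\mathbb K_\infty$. (The universally measurable rules of [16] become Borel after a change on null sets.)

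**(F2)** [17, Corollary 18.7] If $q$ is a rule and $\mathbb F\subseteq\mathbb K$ is Borel, then $\mathbb F$ has a Borel selector on the set of states $s$ at which its section has positive $q(\cdot|s)$-measure.

## 3 Optimal Cost of the Stability-Constrained MDP

In this section we show that $\hat J$ is the constrained optimal cost. This can fail on finite state spaces (Section 5.2), so we must specify in which sense the state is continuous. Call a rule $q$ *diffuse* if $P_q(\cdot|s)$ has no atoms for every $s\notin\mathcal Z$.

**Assumption 2.** One of the following holds.

- (a) $P(\cdot|s,a)$ has no atoms whenever $s\notin\mathcal Z$.
- (b) $\mathcal Z$ has at most one point, $P$ is weakly continuous, $\mathbb A(\cdot)$ is lower hemicontinuous, $L$ is upper semicontinuous (usc), and $W,PW,\bar V$ are continuous. Moreover, some diffuse rule $\nu$ gives positive mass to every nonempty relatively open subset of each $\mathbb A(s)$.

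Case (a) covers all MDPs with transition densities and requires no continuity. Case (b) covers deterministic systems in which the input affects the next state.

### 3.1 Reduction to a Randomized Policy

Define the set of *descent pairs*
$$
\mathbb D:=\big\{(s,a)\in\mathbb K:\ PW\le W-\tfrac12\sigma+c_0\mathbf 1_{\mathcal C},\quad L+\gamma P\bar V\le\bar V\big\}\subseteq\mathbb K_\infty .
$$

**Lemma 1.** *Under Assumptions 1–2, some diffuse rule $\beta$ is carried by $\mathbb D$, and the rules in (F1) can be taken diffuse.*

*Proof.* In case (a) every rule is diffuse, and we take $\beta=\kappa$.

Consider case (b). If $V$ is usc and $0\le V\le cw$, then $PV=cPw-P(cw-V)$ is usc. For $s\notin\mathcal Z$, the action $\kappa(s)$ satisfies both inequalities in $\mathbb D$ strictly, so nearby actions satisfy them too. Let $\beta$ be $\nu$ conditioned on $\mathbb D$ outside $\mathcal Z$, and $\kappa$ on $\mathcal Z$.

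Each $V_j$ is usc by induction. Indeed, an infimum of a usc function over a lower hemicontinuous correspondence is usc, and the restriction to $\mathbb K_\infty$ can only raise it at one point. Outside $\mathcal Z$, let $q_k$ be $\nu$ conditioned on the nonempty open set of actions with $L+\gamma PV_{N-k-1}<V_{N-k}+\eta$. On $\mathcal Z$, pick one such action in $\mathbb K_\infty$. Conditioning preserves diffuseness, and $J_N\le\int V_N\,d\mu+N\eta$. ∎

For $R\ge c_0$ let
$$
\mathbb K_R:=\mathbb D\cup\big\{(s,a)\in\mathbb K_\infty:\ W(s)\in\{0\}\cup[1/R,R],\quad L+PW\le R\big\}.
$$
These sets increase to $\mathbb K_\infty$. On $\mathbb K_R$ we have $Pw\le w+R$ and $L\le\bar V+R$. Hence there is a constant $c_R$ such that every strategy $\phi$ confined to $\mathbb K_R$ satisfies
$$
\mathbb E^\phi_s w(s_k)\le w(s)+kR,\qquad V_\phi\le c_Rw . \tag{4}
$$

**Lemma 2.** *Under Assumptions 1–2, for every $\varepsilon>0$ there are $R$, a finite Borel function $U\ge0$ with $\int U\,d\mu\le\hat J+\varepsilon$, and a diffuse rule $q$ carried by the pairs*
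$$
(s,a)\in\mathbb K_R\quad\text{with}\quad L(s,a)+\gamma PU(s,a)\le U(s). \tag{5}
$$

*Proof.* Choose $N\ge1$ and diffuse rules $q_0,\dots,q_{N-1}$ with $J_N\le\hat J+\varepsilon/2$. Given thresholds $R_k$, let $\tau$ be the first $k<N$ with $(s_k,a_k)\notin\mathbb K_{R_k}$, and $\tau=N$ if there is none. We choose the thresholds in order. Once $R_0,\dots,R_{k-1}$ are fixed,
$$
\mathbb E[w(s_k)\mathbf 1_{\tau\ge k}]\le\bar w+R_0+\dots+R_{k-1}<\infty .
$$
By dominated convergence, a large $R_k$ then gives $\mathbb E[\bar V(s_k)\mathbf 1_{\tau=k}]\le\varepsilon/(2N)$.

Let $\psi$ apply the sampled actions before time $\tau$, discard the action sampled at $\tau$, and use $\beta$ from $\tau$ on. It is confined to $\mathbb K_R$ with $R=\max R_k$. Since $V_\beta\le\bar V$, we have $J(\psi)\le J_N+\varepsilon/2$.

Disintegrate the measure $\sum_k\gamma^k\,\mathrm{Law}_\psi(s_k,a_k)$ as $\rho(ds)\,q'(da|s)$. For $\rho$-almost every $s$, the measure $q'(\cdot|s)$ is carried by $\mathbb K_R$ and is at most $(\beta+\sum_jq_j)(\cdot|s)$. Setting $q'=\beta$ on a Borel null set makes this true everywhere, so $q'$ is diffuse. The identity $\rho=\mu+\gamma\rho P_{q'}$ gives $\rho=\sum_k\gamma^k\mu P_{q'}^k$, and hence $J(q')=J(\psi)$.

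Take $U=V_{q'}$, which is finite by (4). As $U(s)$ is the $q'(\cdot|s)$-average of $L+\gamma PU$, the actions satisfying (5) have positive measure at every $s$. Let $q$ be $q'$ conditioned on them. ∎

### 3.2 Storing a Countdown in the State

We first construct partitions which atomless kernels see in prescribed proportions.

**Lemma 3.** *Let $m,\xi$ be finite measures on a Borel set $Y\subseteq\mathbb R^{n_s}$. Let $Q_1,Q_2,\dots$ be Borel kernels on $Y$ with each $Q_i(\cdot|s)$ finite and atomless, and let $(\delta_0,\dots,\delta_T)$ be a probability vector. There are Borel partitions $(C_0^j,\dots,C_T^j)$ of $Y$, $j\ge1$, such that $\xi(Y\setminus C^j_T)\le2(1-\delta_T)\xi(Y)$ and, for all $i,t$,*
$$
Q_i(C_t^j|\cdot)\to\delta_tQ_i(Y|\cdot)\quad\text{in $m$-measure as }j\to\infty .
$$

*Proof.* Take nested finite Borel partitions of $Y$ which separate points. Assign each cell of the $j$-th partition independently to $C_t^j$ with probability $\delta_t$. Then $Q_i(C_t^j|s)$ has mean $\delta_tQ_i(Y|s)$ and variance at most $\sum_{\rm cells}Q_i(\text{cell}|s)^2$. This sum decreases to the product measure of the diagonal, which is zero. Therefore
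$$
\Xi_j:=\sum_{i,t}2^{-i}\int\min\big\{1,|Q_i(C_t^j|s)-\delta_tQ_i(Y|s)|\big\}\,m(ds)
$$
satisfies $\mathbb E\,\Xi_j\to0$. By Markov's inequality, the bound on $\xi$ fails with probability at most $1/2$, and $\Xi_j\le3\mathbb E\,\Xi_j$ fails with probability at most $1/3$. For each $j$, pick an assignment satisfying both. ∎

The next result is the central step. It removes the randomization and, at the same time, opens a route to the set
$$
G:=\{W\le1/(2R)\}\cup\mathcal C .
$$

**Proposition 1.** *Let $R,U,q$ be as in Lemma 2. For every $\varepsilon>0$ there is a policy $\pi$ confined to $\mathbb K_R$ such that $J(\pi)\le\int U\,d\mu+\varepsilon$, and $G$ is reached with positive probability from every $s$ with $(s,\pi(s))\notin\mathbb D$.*

*Proof.* Fix $T\ge1$ and $\eta>0$. Choose a positive probability vector $(\delta_0,\dots,\delta_T)$ with
$$
(1+R)\,\delta_{<t}<\eta\,\delta_t\quad\text{for all }t,\qquad\text{where }\delta_{<t}:=\textstyle\sum_{u<t}\delta_u . \tag{6}
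$$

*Step 1: the partitions.* Let $O_0:=G$ and $O_{i+1}:=O_i\cup\{s:P_\beta(O_i|s)>0\}$. These sets exhaust $\mathbb S$. Indeed, on $\{W\le M\}\setminus G$, Assumption 1(b) gives $P_\beta W\le W-d$ for some $d>0$. So $W$ drops by at least $d$ with positive probability, and finitely many such drops lead to $G$.

Put $m:=\sum_{k\ge0}2^{-k-1}\mu\big(\tfrac12P_q+\tfrac12P_\beta\big)^k$. Then $\mu\le2m$, $mP_q\le4m$ and $mP_\beta\le4m$. Apply Lemma 3 on $Y:=\mathbb S\setminus\mathcal Z$, with $d\xi=w\,d\mu$, to the restrictions to $Y$ of
$$
P_q(ds'|s),\qquad w(s')P_q(ds'|s),\qquad \mathbf 1_{O_i}(s')P_\beta(ds'|s)\quad(i\ge0).
$$
We suppress the index $j$. Limits of functions below are in $m$-measure on $Y$ as $j\to\infty$.

Call a $j$-dependent set $\Omega$ *negligible* if $m(\Omega)\to0$. In that case $P_\beta(\Omega|\cdot)\to0$ and $P_q(\Omega|\cdot)\to0$. Also $P_q(w\mathbf 1_\Omega)\to0$, because it is at most $MP_q(\Omega|\cdot)+P_q(w\mathbf 1_{w>M})$ for every $M$. We will also use the following fact: if functions converge in measure to a limit which is positive on a fixed set, then the part of that set where they are nonpositive is negligible.

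*Step 2: a route to $G$ inside $C_0$.* Let
$$
X_0:=G,\qquad X_{i+1}:=X_i\cup\{s\in C_0:P_\beta(X_i|s)>0\},\qquad X:=\textstyle\bigcup_iX_i .
$$
We claim that $\Omega_i:=(C_0\cap O_i)\setminus X_i$ is negligible for each $i$. The set $\Omega_0$ is empty. Suppose that $\Omega_i$ is negligible. Since $\mathcal Z\subseteq X_i$,
$$
P_\beta(X_i|s)\ge P_\beta(\mathcal Z|s)+P_\beta(C_0\cap O_i|s)-P_\beta(\Omega_i|s).
$$
The right-hand side converges to a limit which is at least $\delta_0P_\beta(O_i|s)$, and hence positive on $O_{i+1}\setminus O_i$. The claim follows from
$$
\Omega_{i+1}\subseteq\Omega_i\cup\{s\in O_{i+1}\setminus O_i:P_\beta(X_i|s)=0\}.
$$
As $C_0\setminus X\subseteq\Omega_i\cup(\mathbb S\setminus O_i)$ for every $i$, the set $C_0\setminus X$ is negligible.

*Step 3: the countdown.* Let $F_0:=Y\setminus(C_0\setminus X)$ and define recursively
$$
I_t:=(F_t\cap C_t)\cup\mathcal Z,\qquad B_t:=Y\setminus F_t,
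$$
$$
\Delta_t(s,a):=\eta\,w(s)P(I_t|s,a)-P(w\mathbf 1_{B_t})(s,a),
$$
$$
F_{t+1}:=\Big\{s\in F_t\setminus C_t:\ \int\Delta_t(s,a)\,q(da|s)>0\Big\}\quad(0\le t<T),\qquad F_{T+1}:=\emptyset .
$$
The sets $F_t$ decrease, and $F_t\subseteq C_t\cup\dots\cup C_T$. We claim that the two sides of this inclusion differ by a negligible set. For $t=0$ this is Step 2. If it holds for $t<T$, then
$$
\int\Delta_t\,dq\ \to\ \eta w\big[P_q(\mathcal Z|\cdot)+\delta_tP_q(Y|\cdot)\big]-\delta_{<t}P_q(w\mathbf 1_Y)\ \ge\ w\big[\eta\delta_t-(1+R)\delta_{<t}\big].
$$
This limit is positive by (6), which proves the claim for $t+1$.

*Step 4: the policy.* Using (F2) with $q$ and $\beta$, let $\pi$ select:

- on $F_{t+1}\setminus F_{t+2}$, $0\le t<T$, an action satisfying (5) and $\Delta_t>0$;
- on $\mathcal Z$, an action satisfying (5);
- on $X_{i+1}\setminus X_i$, an action in $\mathbb D$ with $P(X_i|s,a)>0$;
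- elsewhere, the action $\kappa(s)$.

These regions are disjoint, because $X\setminus G\subseteq C_0$ and $F_1\cap C_0=\emptyset$. On $F_{t+1}\setminus F_{t+2}$, the inequality $\Delta_t>0$ gives
$$
P_\pi(I_t|s)>0,\qquad P_\pi(w\mathbf 1_{B_t})(s)\le\eta\,w(s). \tag{7}
$$
Now $I_t\subseteq(F_t\setminus F_{t+1})\cup\mathcal Z$ and $\mathcal Z\subseteq I_0\subseteq X$. So $X$, and then $G$, is reached with positive probability from every state of $F_1\cup\mathcal Z$. At all other states $\pi$ uses a descent pair.

*Step 5: the cost.* Let $\tau$ be the first $k<T$ with $s_k\in B_{T-k}$, and $\tau=T$ if there is none. Before $\tau$ the state lies in $F_1\cup\mathcal Z$, so (5) holds. The expected discounted cost incurred before $\tau$ is therefore at most $\int U\,d\mu$. By (4), the remaining cost is at most $c_R\mathbb E[\gamma^\tau w(s_\tau)]$.

On $\{\tau>k\}$ we have $s_k\in F_{T-k}\cup\mathcal Z$. Since the sets $B_t$ increase and $\mathcal Z$ is invariant, (7) gives $P_\pi(w\mathbf 1_{B_{T-k-1}})(s_k)\le\eta w(s_k)$ on this event. With (4) we obtain
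$$
J(\pi)\le\int U\,d\mu+c_R\Big[\int_{B_T}w\,d\mu+\eta\sum_{k\ge0}\gamma^k(\bar w+kR)+\gamma^T(\bar w+TR)\Big].
$$
The set $C_T\setminus F_T$ is negligible, $\mu\le2m$ and $1-\delta_T<\eta$. Lemma 3 thus gives $\limsup_j\int_{B_T}w\,d\mu\le2\eta\bar w$. The constant $c_R$ does not depend on $T$, $\eta$ or $j$. We conclude by taking $T$ large, then $\eta$ small, and then $j$ large. ∎

### 3.3 Lyapunov Functions and Optimality

The route to $G$ may be arbitrarily long and unlikely. We now make it uniform, at a small cost.

**Lemma 4.** *For $\pi$ as in Proposition 1, there are policies $\pi_j\in\Pi_{\rm L}$ with $\limsup_jJ(\pi_j)\le J(\pi)$.*

*Proof.* Let $E:=\{s\notin G:(s,\pi(s))\notin\mathbb D\}$. Then $E\subseteq\{1/R\le W\le R\}$. For $j\ge1$ define
$$
G_{j,0}:=G,\qquad G_{j,i+1}:=G_{j,i}\cup\{s:P_\pi(G_{j,i}|s)\ge1/j\}.
$$
These sets increase in both indices. A state which enters $\bigcup_jG_{j,j}$ in one step with positive probability belongs to that union. The complement of the union is therefore invariant and disjoint from $G$. Hence $E_j:=E\cap G_{j,j}$ increases to $E$.

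Let $\pi_j$ equal $\kappa$ on $E\setminus E_j$, and $\pi$ elsewhere. The two policies agree until $E\setminus E_j$ is visited. By (4) and dominated convergence,
$$
J(\pi_j)\le J(\pi)+c_R\sum_k\gamma^k\,\mathbb E^\pi\big[(w\mathbf 1_{E\setminus E_j})(s_k)\big]\ \to\ J(\pi).
$$

It remains to verify (1). Outside $\mathcal C$ we have
$$
P_{\pi_j}W\le W-\tfrac12\sigma+R\,\mathbf 1_{E_j}. \tag{8}
$$
Run $\pi_j$, and let $\tau\in\{0,1,\dots,\infty\}$ be the first time in $\mathcal C$. The process $W(s_k)$, stopped on entering $E_j\cup\mathcal C$, is a nonnegative supermartingale. So the probability of visiting $E_j$ before $\tau$, starting from $s$, is at most $RW(s)$. It is zero on $\mathcal C$, and hence at most $1/2$ on $G$.

From any state of $E_j$, the set $G$ is reached within $j$ steps with probability at least $j^{-j}$, since $\pi_j=\pi$ on $G_{j,j}$. Thus, with probability at least $j^{-j}/2$, there are at most $j$ visits to $E_j$ before $\tau$. By the strong Markov property, the expected number of these visits is at most $2j^{j+1}$ from $E_j$, and at most $2j^{j+1}RW(s)$ from any $s$. Summing (8) gives
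$$
H(s):=\mathbb E_s^{\pi_j}\sum_{k<\tau}\sigma(s_k)\le(2+4R^2j^{j+1})\,W(s).
$$
Outside $\mathcal C$ we have $P_{\pi_j}H=H-\sigma$. On $\mathcal C$, both $\sigma$ and $P_{\pi_j}H$ are bounded, by Assumption 1(c) and (4). This proves (1). ∎

We can now state the main result.

**Theorem 1.** *Suppose that Assumptions 1–2 hold and that $\Pi_{\rm s}$ satisfies (3). Then:*

1. $\inf_{\pi\in\Pi_{\rm s}}J(\pi)=\int\hat V\,d\mu$.
2. *An element of $\Pi_{\rm s}$ attains this infimum if and only if $L+\gamma P\hat V=\hat V$ almost surely along its trajectories from $\mu$.*
3. *$\hat V$ is the largest universally measurable solution of $V=\Gamma V$ with $0\le V\le c(1+\sigma)$ for some $c$.*

*Proof.* The function $\hat A:=L+\gamma P\hat V-\hat V$ is nonnegative on $\mathbb K_\infty$. For a strategy $\phi$ confined to $\mathbb K_\infty$, induction on $N$ gives
$$
\mathbb E^\phi_s\Big[\sum_{k<N}\gamma^kL(s_k,a_k)+\gamma^N\hat V(s_N)\Big]=\hat V(s)+\mathbb E^\phi_s\sum_{k<N}\gamma^k\hat A(s_k,a_k). \tag{9}
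$$
For $\phi\in\Pi_0$, the terminal term vanishes along a subsequence, because $\hat V\le\bar V$. Hence
$$
J(\phi)=\hat J+\mathbb E^\phi\sum_{k\ge0}\gamma^k\hat A(s_k,a_k)\ge\hat J .
$$
Conversely, Lemma 2, Proposition 1 and Lemma 4 give $\inf_{\Pi_{\rm L}}J\le\hat J$. This proves claims 1 and 2.

Let $V$ be a solution as in claim 3, and let $\pi\in\Pi_{\rm L}$. Iterating $V\le L_\pi+\gamma P_\pi V$ and using (2) gives $V\le V_\pi$. Claim 1, with $\mu$ concentrated at $s$, then gives $V(s)\le\hat V(s)$. ∎

In many problems, the stability constraint does not raise the optimal cost at all.

**Corollary 1.** *Suppose in addition that $\bar V(s)\le c(1+L(s,a))$ on $\mathbb K$ for some $c$. If $L_\kappa=0$ on $\mathcal Z$, in particular if $\mathcal Z=\emptyset$, then $\hat V=V_\star$. If $\mathcal Z$ is a single point, then $\hat V=V_\star$ outside $\mathcal Z$, whatever the cost at that point.*

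*Proof.* Theorem 1 gives $\hat V\ge V_\star$. Let $\phi$ be any strategy with $V_\phi(s)<\infty$. The hypothesis implies $\gamma^N\mathbb E_s^\phi\bar V(s_N)\to0$.

In the first case, switching to $\kappa$ on reaching $\mathcal Z$ does not increase the cost. We may thus assume that $\phi$ is confined to $\mathbb K_\infty$, and (9) gives $\hat V(s)\le V_\phi(s)$.

In the second case, let $V_N^{\rm u}$ be the iterates of $\bar V$ with $\mathbb K$ in place of $\mathbb K_\infty$, so that $\lim_NV_N^{\rm u}(s)\le V_\phi(s)$. It suffices to show by induction that $V_N^{\rm u}=V_N$ outside $\mathcal Z$. Under Assumption 2(a) this is immediate, since $P(\mathcal Z|s,a)=0$ there. Under 2(b), the functions $L+\gamma PV_N^{\rm u}$ and $L+\gamma PV_N$ are usc, as in Lemma 1, and they agree for $\nu(\cdot|s)$-almost every action. Their infima agree, because the infimum of a usc function equals its essential infimum under a measure of full support. ∎

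The growth hypothesis holds for every bounded $L$, with $\bar V$ constant. Whenever $\hat V=V_\star$ holds $\mu$-almost everywhere, a best stabilizing policy must be optimal for the unconstrained problem. The best stabilizing policy anticipated in [1] then **does not exist** unless some unconstrained optimum is stabilizing. The infimum in Theorem 1 therefore cannot be replaced by a minimum.

### 3.4 The LQR Case

Let $s_+=As+Ba+\zeta$, where $(A,B)$ is stabilizable, $B\ne0$, and $\zeta$ is i.i.d. centered Gaussian, possibly zero. Let $L$ be a positive definite quadratic. Take a stabilizing $\kappa(s)=-Ks$, let $S$ solve $S-(A-BK)^\top S(A-BK)=I$, and put $\bar V=V_\kappa+1$.

Without noise, use $W=s^\top Ss$, $\sigma=|s|^2$ and $\mathcal C=\emptyset$. With noise, use $W=1+s^\top Ss$, $\sigma=(1+|s|^2)/2$ and a large ball $\mathcal C$. Assumption 2(b) holds with Gaussian $\nu$, and Corollary 1 applies. For every $\gamma\in(0,1)$, the infimum over $\Pi_{\rm L}$ is thus the unconstrained LQR cost.

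**The scalar example of [1].** Let $s_+=2s+a$, $L=s^2+a^2$, $s_0=1$ and $\gamma<1/3$. Then $V_\star=vs^2$, and the optimal closed loop is $s_+=rs$, with
$$
v=\frac{5\gamma-1+\sqrt{(1-5\gamma)^2+4\gamma}}{2\gamma},\qquad r=\frac2{1+\gamma v}>1,\qquad\gamma r^2<1 .
$$
The infimum over stabilizing linear gains, found in [1], is $2/(1-\gamma)$. For $\gamma=0.1$ this is about $2.22$, whereas the infimum over all stabilizing policies is $v\approx1.53$.

Here near-optimal policies are explicit. Apply the optimal feedback if $1\le|s|\le M$, and $a=-2s$ otherwise. This is exponentially stabilizing and costs $v+(5-v)(\gamma r^2)^\tau$, where $\tau$ is the first $k$ with $r^k>M$. The excess cost is of order $M^{-b}$, where $b=\log(1/\gamma)/\log r-2>0$, and the state peaks at no more than $rM$.

This trade-off is sharp. Suppose that $|s_k|\le M$ for all $k$, and put $e_k=s_{k+1}-rs_k$. By (9), the excess cost is $(1+\gamma v)\sum_k\gamma^ke_k^2$. For the first $n$ with $r^n\ge2M$ we have $|\sum_{k<n}r^{-k-1}e_k|\ge1/2$. The Cauchy–Schwarz inequality then gives, for some $c>0$ independent of $M$,
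$$
\sum_k\gamma^ke_k^2\ \ge\ \frac{r^2}{4}\Big(\sum_{k<n}(\gamma r^2)^{-k}\Big)^{-1}\ \ge\ cM^{-b}.
$$

**A case where stability has a cost.** For the same system with $L=a^2$ we have $V_\star=0$. Starting from $\bar V=4s^2+1$, the quadratic coefficient of $V_N$ follows $x\mapsto4\gamma x/(1+\gamma x)$. Hence $\hat V=\max\{0,4-1/\gamma\}\,s^2$, which differs from $V_\star$ for $\gamma>1/4$.

## 4 Near-Optimality of Stabilizing MPC

We now transfer Theorem 1 to MPC, first with unrestricted cost functions and then with a finitely parametrized family.

### 4.1 MPC with Stability Constraints

A parameter $\theta=(\ell,V^{\rm f},N)$ consists of a Borel stage cost, a Borel terminal cost and a horizon. The undiscounted MPC problem with model $P$ is described by
$$
V_0^\theta=V^{\rm f},\qquad V^\theta_{j+1}(s)=\min_{a\in\mathbb A(s)}\big[\ell(s,a)+PV_j^\theta(s,a)\big]. \tag{10}
$$
An MPC policy $\pi_\theta$ is a Borel minimizer for $j=N-1$. We omit the initial cost of [1], which does not affect the policy.

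Let $\Theta$ be the set of parameters for which the minima in (10) are attained by Borel policies and, for some $c$,
$$
\ell\ge\sigma-c\mathbf 1_{\mathcal C},\qquad0\le V^{\rm f}\le cW,\qquad V_1^\theta\le V^{\rm f}. \tag{11}
$$
For deterministic systems with $\mathcal C=\emptyset$, these are the usual conditions of a positive definite stage cost and a terminal control Lyapunov function [1, 18].

**Theorem 2.** *Under Assumption 1, for each horizon $N\ge1$, the MPC policies with $\theta\in\Theta$ are exactly the elements of $\Pi_{\rm L}$. If Assumption 2 and (3) also hold, then*
$$
\inf_{\theta\in\Theta}J(\pi_\theta)=\inf_{\pi\in\Pi_{\rm s}}J(\pi)=\int\hat V\,d\mu .
$$

*Proof.* For $\theta\in\Theta$, monotonicity of (10) gives $V_N^\theta\le V_{N-1}^\theta\le cW$. Therefore
$$
P_{\pi_\theta}V_N^\theta\le V_N^\theta-\ell_{\pi_\theta}. \tag{12}
$$
So (1) holds with $H=V_N^\theta$ if $\mathcal C=\emptyset$, and with $H=V_N^\theta+cN$ otherwise.

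The converse is an elementary inverse optimality argument, in the spirit of [19]. Given (1), put $V^{\rm f}=H$. Let $\ell=H-P_\pi H$ if $a=\pi(s)$, and $\ell=H+\sigma+1$ otherwise. Then $V_j^\theta=H$ for all $j$, the unique minimizer is $\pi$, and (11) holds. The last claim follows from Theorem 1. ∎

In particular, an optimal policy in $\Pi_{\rm L}$ is recovered exactly whenever there is one, which is the situation treated in [1].

### 4.2 Polynomial Stage Weights

The policy of Proposition 1 is highly irregular, and so is the stage cost used above. In the usual compact setting, continuous MPC costs are enough.

**Assumption 3.** The set $\mathbb K$ is compact, $P$ is weakly continuous, $L,W,\sigma$ are continuous, $\mathcal Z=\{s_{\rm s}\}$, and $\mu(\{s_{\rm s}\})=0$.

Then $\mathcal C=\emptyset$. For a polynomial $p$ and a constant $c$, consider
$$
\ell(s,a)=\sigma(s)\,p(s,a),\qquad V^{\rm f}=cW,\qquad1\le p\le c\ \text{ on }\mathbb K. \tag{13}
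$$
These stability constraints are linear in $c$ and in the coefficients of $p$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold. Every scheme (13) belongs to $\Theta$. For every $\varepsilon>0$ there are $p$, $c$ and $N_0$ such that every MPC policy of (13) with horizon $N\ge N_0$ satisfies $J(\pi_\theta)\le\hat J+\varepsilon=\int V_\star\,d\mu+\varepsilon$.*

*Proof.* The functions in (10) are lower semicontinuous and have Borel minimizers [16, Propositions 7.31 and 7.33]. Moreover, $\ell_\kappa+cP_\kappa W\le cW$. So $\theta\in\Theta$. As $\bar V$ is bounded, Corollary 1 gives $\hat J=\int V_\star\,d\mu$. Fix $T\ge1$ and $\eta\in(0,1/2)$.

*Step 1: a reference policy which initially avoids $s_{\rm s}$.* Assumptions 1–2 also hold for $L':=L+\mathbf 1_{\{s_{\rm s}\}}$ and $\bar V':=\bar V+1/(1-\gamma)$, with a larger $c_0$. Starting from $\mu$, diffuse rules almost surely never visit $s_{\rm s}$. By Lemma 1 and (F1), the new iterates satisfy
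$$
\int V_N'\,d\mu\le\int V_N\,d\mu+\frac{\gamma^N}{1-\gamma}.
$$
Theorem 1 thus gives $\pi\in\Pi_{\rm L}$ whose $L'$-cost is at most $\hat J+\eta\gamma^T$. Since $J(\pi)\ge\hat J$,
$$
J(\pi)\le\hat J+\eta,\qquad\sum_{k<T}\mathbb P^\pi(s_k=s_{\rm s})\le\eta .
$$
By Lusin's theorem, $\pi$ is continuous on a nonempty compact set $Y\subseteq\mathbb S\setminus\{s_{\rm s}\}$ with
$$
\sum_{k<T}\mathbb P^\pi(s_k\notin Y)\le2\eta . \tag{14}
$$
Let $\Lambda$ be the compact graph of $\pi|_Y$, and let $\sigma_Y:=\min_Y\sigma>0$.

*Step 2: the weights.* By (1), the measure $\xi(\cdot):=\mathbb E^\pi\sum_k\sigma(s_k)\mathbf 1_{s_k\in\cdot}$ is finite. Choose a continuous $\chi:\mathbb S\to[0,1]$ with $\chi=1$ on $Y$ and $\int_{\mathbb S\setminus Y}\chi\,d\xi\le\eta\sigma_Y$. Put
$$
g_i(s,a):=\chi(s)\min\{1,\ i\operatorname{dist}((s,a),\Lambda)\}.
$$
By the Weierstrass theorem, there is a polynomial $p_i$ with $1+ig_i\le p_i\le2+ig_i$ on $\mathbb K$. Let $c_i=2+i$.

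Under $\pi$ we have $\sigma(s_N)\to0$ almost surely. Assumption 1(b) and boundedness of $W$ give $\mathbb E^\pi W(s_N)\to0$. Choose $N_i$ such that $c_i\mathbb E^\pi W(s_N)\le1$ for all $N\ge N_i$.

Let $\pi_i$ be any MPC policy for $p_i$, $c_i$ and some horizon $N\ge N_i$. Summing (12), and then using $\pi$ as a candidate in (10), we get
$$
i\,\mathbb E^{\pi_i}\sum_k\sigma(s_k)g_i(s_k,a_k)\le\int V_N^\theta\,d\mu\le2\xi(\mathbb S)+i\eta\sigma_Y+1 . \tag{15}
$$

*Step 3: the limit.* Pass to a subsequence along which $J(\pi_i)$ tends to its upper limit and the trajectory laws converge weakly to a law $\mathbb P'$ on the compact space $\mathbb K^{\mathbb N}$. Weak continuity of $P$ implies that, under $\mathbb P'$, $s_0\sim\mu$ and $s_{k+1}$ has conditional law $P(\cdot|s_k,a_k)$ given the past. Since $L$ is continuous, $J(\pi_i)$ tends to the discounted cost under $\mathbb P'$.

In (15), divide by $i$ and bound $g_i$ from below by $g_l$, for fixed $l\le i$. Letting $i\to\infty$ and then $l\to\infty$ gives
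$$
\sum_{k<T}\mathbb P'\big(s_k\in Y,\ a_k\ne\pi(s_k)\big)\le\eta . \tag{16}
$$
By induction on $k$, the $\mathbb P'$-law of $(s_0,\dots,s_k)$, restricted to the event that all earlier pairs lie in $\Lambda$, is dominated by its $\mathbb P^\pi$-law. By (14) and (16), the $\mathbb P'$-probability of leaving $\Lambda$ before time $T$ is therefore at most $3\eta$. On the complementary event, the first $T$ stages contribute at most $J(\pi)$. Hence
$$
\limsup_iJ(\pi_i)\le\hat J+\eta+(3\eta+\gamma^T)\frac{\max L}{1-\gamma}.
$$
Choose $T$ and $\eta$ so that the right-hand side is below $\hat J+\varepsilon$. The policies $\pi_i$ and their horizons $N\ge N_i$ were arbitrary, so $p_i,c_i,N_i$ have the required property for large $i$. ∎

## 5 Examples

The first example concerns an economic cost. The second shows that Assumption 2 cannot be omitted.

### 5.1 Constrained Economic MPC

Let $s_+=As+Ba$ with $B\ne0$. Let $\mathbb S$ and $\mathbb U$ be compact polytopes with the origin in their interiors, and let $\mathbb K=\{(s,a)\in\mathbb S\times\mathbb U:s_+\in\mathbb S\}$. Suppose that every state can be steered into $\lambda\mathbb S$ in one step, for some $\lambda<1$. Let $L\ge0$ be any continuous cost.

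Take the Minkowski gauge of $\mathbb S$ as $\sigma$, put $W=\sigma/(1-\lambda)$, and let $\bar V$ be a large constant. By scaling, some policy $\kappa$ achieves $\sigma(s_+)\le\lambda\sigma(s)$, which gives Assumption 1. The sections of the polytope $\mathbb K$ vary continuously and have nonempty interior. So Assumption 2(b) holds with $\nu$ uniform.

If $\mu(\{0\})=0$, Theorem 3 provides an asymptotically stabilizing MPC scheme whose cost is within $\varepsilon$ of the optimum without a stability requirement. No dissipativity is needed, and the optimal operation may be periodic.

### 5.2 A Finite MDP

Let state $0$ be absorbing and free of cost. In state $1$, one can stay at cost $0$ or move to $0$ at cost $1$. Assumption 1 holds with $W(s)=\sigma(s)=s$, and $\hat V(1)=0$. Yet the only policy in $\Pi_{\rm L}$ has cost $1$ from state $1$.

Appending an i.i.d. uniform coordinate to the state restores Assumption 2(a) for any MDP, and amounts to allowing randomized policies. In this way Theorem 1 also gives a counterpart of the near-optimality result of [10] on general state spaces.

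## 6 Conclusions

We have determined the optimal cost of the stability-constrained discounted MDP without assuming that the unconstrained optimum is stable, and we have shown that stabilizing undiscounted MPC approaches it. Under compact constraints, polynomial weights subject to linear stability constraints are sufficient.

The results require a cost bounded below and an exact prediction model, and the near-optimal policy depends on the initial distribution. We give no bound on the polynomial degree or the horizon. Section 3.4 shows that the overshoot may have to grow as the excess cost vanishes. Quantifying this trade-off in general, and allowing model error, remain open.
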